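# A Short Proof that Relational Causal Discovery Is Sound and Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The relational causal discovery (RCD) algorithm of Maier, Marazopoulou, Arbour, and Jensen learns a maximally oriented relational model. The original completeness proof extends Meek's argument for Bayesian networks, and so depends on a case analysis of how each edge became oriented and on the theory of chordal graphs. This paper replaces both with a single induction that deletes attributes able to come last in a causal order. The induction runs in the ground graph of one tree-shaped skeleton. It uses no earlier completeness result, and it yields Meek's theorem as a special case. As in the original proof, maximality refers to Markov equivalence of abstract ground graphs.

## 1 INTRODUCTION

A causal discovery algorithm is *sound* if every orientation it reports holds throughout the Markov equivalence class of the true model. It is *complete* if it reports all such orientations. Meek (1995) established both properties for the rules of the PC algorithm. Maier et al. (2013a) extended them to relational models with the RCD algorithm.

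Completeness is the hard part, and both papers obtain it in three stages. They first show that $X \to Y - Z$ implies $X \to Z$, with one case for each way in which $X \to Y$ may have been oriented. Relational models add two cases, one of which splits into four according to how two relational paths overlap. They then deduce that the unoriented edges form a chordal graph. Finally, they use the fact that any edge of a chordal graph can be directed either way without creating a cycle or an unshielded collider, which Meek derives from join trees.

The proof below has none of these stages. It rests on one statement: *if only one attribute can come last, then the rules orient every dependency into that attribute.* A slightly stronger form, Lemma 4, follows by an induction in which each orientation rule is used once. Completeness then takes a few lines. The only calculation with relational paths is one identity about three points in a tree.

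The conclusion is Theorem 3 of Maier et al. (2013a), for the same algorithm and the same models. Equivalence of models has the meaning it has in their proofs: the same adjacencies and unshielded colliders in the abstract ground graphs. If equivalence is instead defined by $d$-separation in the ground graphs of all skeletons, then RCD is not complete (Lee and Honavar, 2016a). Section 6 shows why no proof can cover that reading.

## 2 EXAMPLE

Suppose that each movie has one studio and that a studio makes many movies. A studio's *Capital* causes the *Budget* of its movies, and a movie's *Budget* causes its *Revenue*.

Which attribute could come last in an equivalent model? Placing *Budget* last would create a collider between *Capital* and *Revenue*. Placing *Capital* last would create a collider between the budgets of two movies. So only *Revenue* can come last. Once it is deleted, only *Budget* can come last.

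The rules retrace these deletions in reverse. Relational bivariate orientation finds *Capital* → *Budget* in the smaller model. The known non-collider at *Budget* then gives *Budget* → *Revenue*. Section 4.4 shows that the rules can always retrace deletions in this way.

## 3 BACKGROUND

The definitions follow Maier et al. (2013a,b).

### 3.1 RELATIONAL DATA AND MODELS

A *schema* has finitely many entity classes and relationship classes, together called item classes. Each relationship class $R$ joins distinct entity classes $E$, each with a cardinality $card(R,E) \in \{\text{ONE}, \text{MANY}\}$. The schema also has a finite set $\mathcal A$ of attributes, and attribute $X$ belongs to item class $I_X$.

A *skeleton* is a graph of items of these classes. An $R$-item has one neighbor in each entity class of $R$. An $E$-item has at most one $R$-neighbor when $card(R,E)=\text{ONE}$.

A *relational path* is a walk through the schema, alternating between entity and relationship classes. It never contains $[E,R,E]$, and it contains $[R,E,R]$ only when $card(R,E)=\text{MANY}$. Its cardinality is MANY if it can reach more than one item from a single item. Write $\tilde P$ for the reverse of $P$, and $P\cdot Q$ for two paths joined at a shared item class. A *relational variable* $P.X$ consists of an attribute $X$ and a path $P$ ending at $I_X$. The first class of $P$ is its *perspective*.

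A *dependency* has the form $L.X \to [I_Y].Y$, and its *reverse* is $\tilde L.Y \to [I_X].X$. A *model* is a set of dependencies. All models are acyclic, meaning that some total order of $\mathcal A$ puts each cause before its effect. Fix the true model $\mathcal M$ and one such *causal order*.

The *ground graph* on a skeleton has a node $i.X$ for each attribute $X$ of each item $i$. The dependency $L.X\to[I_Y].Y$ *supports* the edge $i.X \to j.Y$ whenever $L$ reaches $i$ from $j$. A traversal may not return to an item reached at an earlier step, a convention known as bridge burning.

### 3.2 ABSTRACT GROUND GRAPHS

Let $extend(Q,L)$ be the set of relational paths $P_1\cdot P_3$ such that
$$Q=P_1\cdot P_2 \quad\text{and}\quad L=\tilde P_2\cdot P_3 .$$
Any of the three pieces may be a single item class.

The *abstract ground graph* (AGG) for perspective $B$ has a node for each relational variable from $B$. The dependency $L.X\to[I_Y].Y$ *supports* the edge $P.X\to Q.Y$ whenever $P\in extend(Q,L)$. This condition is equivalent to $Q\in extend(P,\tilde L)$, so reversing a dependency reverses its edges. A *hop threshold* restricts an AGG to the subgraph induced by paths of at most that many steps.

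This is the construction that RCD and its original proof use. As in that paper, the graphs being oriented have relational variables as their only nodes.

An *unshielded triple* is a path on three distinct nodes whose ends are nonadjacent. It is a *collider* if both edges point to the middle. In AGGs and ground graphs alike, edges follow the causal order of their attributes. In particular, **two nodes with the same attribute are never adjacent**.

### 3.3 EQUIVALENCE AND TESTS

**Definition 1 (Maximal orientation)** Two models are *equivalent* if they have the same dependencies up to reversal and their AGGs have the same unshielded colliders. The *maximally oriented model* for $\mathcal M$ keeps the direction of each dependency on which all equivalent models agree, and leaves the others unoriented.

Two finite directed acyclic graphs have the same $d$-separations exactly when they have the same adjacencies and unshielded colliders (Verma and Pearl, 1990). Definition 1 therefore expresses Markov equivalence of the AGGs at every perspective and threshold.

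Perfect conditional independence tests enter only through two properties.

- **(T1)** Suppose $P.Z$ and $[I_X].X$ are distinct and nonadjacent, and $Z$ does not come after $X$ in the causal order. Then the parents of $[I_X].X$ separate them.
- **(T2)** No set separates adjacent nodes. A set that separates the ends of an unshielded triple contains the middle exactly when the triple is not a collider.

Section 4 assumes these properties, and Lemma 5 verifies them.

## 4 EDGE ORIENTATION

Let $h$ bound the number of hops in the dependencies of $\mathcal M$. The rules act on the AGGs of all perspectives, with a threshold of at least $2h$. Below, "oriented" refers to marks made by the rules, while "collider" refers to the true directions unless another model is named.

### 4.1 THE ORIENTATION RULES

Write $U-V$ for an unoriented edge. RCD has five rules.

- **Collider Detection (CD).** If the separating set for the ends of an unshielded triple omits the middle, orient both edges toward the middle.
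- **Relational Bivariate Orientation (RBO).** Suppose $[I_X].X - L.Y$ and $\tilde L$ has cardinality MANY. Let $P\neq[I_X]$ be a return path, that is, a member of $extend(L,\tilde L)$. Orient the edge away from $L.Y$ if $L.Y$ is in the separating set for $[I_X].X$ and $P.X$, and toward $L.Y$ otherwise.
- **Known Non-Colliders (KNC).** If $U\to V-U'$ with $U,U'$ nonadjacent, orient $V\to U'$.
- **Cycle Avoidance (CA).** If $U\to V\to U'$ and $U-U'$, orient $U\to U'$.
- **Meek Rule 3 (MR3).** If $V-U\to V'$, $V-U'\to V'$, and $V-V'$, with $U,U'$ distinct and nonadjacent, orient $V\to V'$.

Orientations *propagate*: orienting an edge orients the dependencies that support it, and orienting a dependency orients the edges it supports in every AGG.

### 4.2 ORIENTING THE EDGES OF ONE GROUND GRAPH

Unfold each connected component of the schema into a tree, possibly infinite. Give every $R$-item one neighbor in each entity class of $R$. For each $R$ in which $E$ participates, give every $E$-item one $R$-neighbor if $card(R,E)=\text{ONE}$, and three otherwise. Call the resulting skeleton $T$.

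For items $i,j$ in the same tree, let $\tau(j,i)$ be the sequence of classes on the path from $j$ to $i$. The restrictions on relational paths say precisely that they can be followed in $T$ without backtracking. So, as $i$ varies, $\tau(j,i)$ ranges over all relational paths that start at the class of $j$.

Let $\Gamma$ be the ground graph of $\mathcal M$ on $T$. It contains $i.X\to j.Y$ exactly when $\tau(j,i).X\to[I_Y].Y$ is a dependency. Each edge has a unique supporting dependency, and reversing that dependency reverses the edge.

The trees grown from two items of the same class agree level by level. This gives the following property.

> **Symmetry.** Any node of $\Gamma$ can be carried to any other node with the same attribute by an automorphism of $\Gamma$ that preserves attributes.

For an item $b$, define the *projection* $\pi_b(i.X)=\tau(b,i).X$ on the nodes in the tree of $b$. It maps onto the nodes of the unrestricted AGG whose perspective is the class of $b$. To *project from* a node $b.X$ is to apply $\pi_b$.

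**Lemma 1**

*(a) A dependency supports an edge between $\pi_b(v)$ and $U$ if and only if it supports an edge between $v$ and some $u$ with $\pi_b(u)=U$.*

*(b) If $u$ and $v$ are distinct, nonadjacent, and in the same tree, then their projections from $v$ are distinct and nonadjacent.*

*(c) Every unshielded triple of an AGG is the projection of an unshielded triple of $\Gamma$.*

**Proof.** Part (a) is the following identity, applied to the dependency or its reverse, with $j$ the item of $v$:
$$extend(\tau(b,j),L)=\{\tau(b,i) : \tau(j,i)=L\}.$$
Given $i$, let $m$ be the item where the paths among $b,j,i$ meet. Take $P_1=\tau(b,m)$, $P_2=\tau(m,j)$, and $P_3=\tau(m,i)$.

Conversely, given $P_1,P_2,P_3$, let $m$ be the item at the end of $P_1$ on the path from $b$ to $j$. It suffices to follow $P_3$ from $m$ with a first step that avoids the at most two neighbors of $m$ on that path. Suppose one of them has the class required for this step. Then $P_1\cdot P_3$ or $\tilde P_2\cdot P_3$ has that class on both sides of $m$, which is allowed only at an entity with cardinality MANY. So $m$ has three neighbors of that class, and one is free.

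For (b), let $v=b.X$. Only $b$ is zero hops from $b$, so $v$ is the only preimage of $\pi_b(v)$. Now apply (a) at $u$.

For (c), choose a preimage of the middle and lift the two edges by (a). The lifted ends are distinct. They are nonadjacent because edges project to edges. ∎

Let $G$ be the collection of AGGs obtained from the correct adjacencies by orienting all unshielded colliders and exhaustively applying RBO, KNC, CA, and MR3, all with propagation. Mark each edge of $\Gamma$ as its dependency is marked in $G$.

**Lemma 2**

*(a) Every unshielded collider of $\Gamma$ is oriented, and none of KNC, CA, and MR3 applies in $\Gamma$.*

*(b) If a node $z$ has distinct neighbors $y,y'$ with the same attribute, then the edge between $y$ and $z$ is oriented.*

**Proof.** (a) Each of the four configurations has diameter at most two and at most one nonadjacent pair. Project from a member of that pair, or from any node if there is no such pair. By Lemma 1, the image is a copy of the configuration within $2h$ hops, with the same marks. A violation in $\Gamma$ would thus be a violation in $G$.

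(b) Suppose one dependency supports both edges. Its path reaches two items from the item of $z$, so it has cardinality MANY in that direction. Projecting from $y$ gives the configuration of RBO, and (T1) supplies a separating set.

Otherwise, two different dependencies join the same pair of attributes, necessarily in the same direction. Any node with the effect attribute has a parent through each. These parents are distinct and have the same attribute, so they are the ends of an unshielded collider. By (a), both dependencies are oriented. ∎

### 4.3 PROOF OF SOUNDNESS

**Theorem 1** *Every orientation in $G$ holds in every model equivalent to $\mathcal M$.*

**Proof.** Fix an equivalent model and use induction on the orientations made. Unshielded colliders hold in it by definition. Propagation is valid because, in an acyclic model, all dependencies between two attributes have the same direction.

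The triple used by RBO has ends with the same attribute. It is therefore unshielded, and its middle is either a collider or a common cause. By (T2), the rule chooses correctly for $\mathcal M$, and hence for the equivalent model.

The opposite of the orientation made by CA creates a cycle. The opposite for KNC creates a new unshielded collider. For MR3, $V'\to V$ forces $U\to V\leftarrow U'$ by acyclicity, which is again a new unshielded collider. ∎

### 4.4 PROOF OF COMPLETENESS

For $\mathcal W\subseteq\mathcal A$, let $\Gamma_{\mathcal W}$ be the subgraph of $\Gamma$ induced by the nodes with attributes in $\mathcal W$.

**Definition 2 (Removability)** An unshielded triple *obstructs* its two ends if it is a collider, and obstructs its middle otherwise. A node of $\Gamma_{\mathcal W}$ is *removable in* $\mathcal W$ if no unshielded triple of $\Gamma_{\mathcal W}$ obstructs it. By symmetry this depends only on the node's attribute, which is then also called removable. A *prefix* is a set obtained from $\mathcal A$ by deleting removable attributes one at a time.

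Every nonempty $\mathcal W$ has a removable attribute, namely its last in the causal order. A removable attribute remains removable when others are deleted.

**Lemma 3** *Let $y$ be removable in a prefix $\mathcal W$. Some model equivalent to $\mathcal M$ directs every edge of $\Gamma_{\mathcal W}$ at $y$ into $y$. Consequently, none of these edges is oriented out of $y$.*

**Proof.** Continue the deletions that produced $\mathcal W$ until nothing remains, starting with the attribute of $y$. Direct each dependency toward whichever of its attributes was deleted first. This gives an acyclic model with the required directions at $y$.

In any unshielded triple of $\Gamma$, take a node whose attribute was deleted first. The triple does not obstruct this node. If it is the middle, the triple is a collider in both models. If it is an end, the triple is a collider in neither. By Lemma 1(c), the models are equivalent. The last assertion follows from Theorem 1. ∎

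In the next lemma, $N[v]$ consists of $v$ and its neighbors in $\Gamma_{\mathcal W}$.

**Lemma 4** *Let $y$ be removable in a prefix $\mathcal W$, and let $x$ be a neighbor of $y$ in $\Gamma_{\mathcal W}$. If $N[y]\setminus\{x\}$ contains a node of every attribute removable in $\mathcal W$, then $x\to y$ is oriented.*

**Proof.** Use induction on $|\mathcal W|$. Let $Y$ be the attribute of $y$. Two observations are needed.

1. *If $v$ is a neighbor of $y$ and $v\to y$ is not oriented, then $v-y$ and $N[y]\subseteq N[v]$.* The edge is unoriented by Lemma 3. Since $y$ is removable, a node of $N[y]\setminus N[v]$ would form an unshielded collider at $y$ with $v$, and all of these are oriented.

2. *Every node $u$ removable in $\mathcal W$ has $N[u]=N[y']$ for some $Y$-node $y'$.* By the hypothesis and symmetry, $u$ is equal or adjacent to some $Y$-node $y'$. If their neighborhoods differed, the edge between them would lie in an unshielded triple, which would obstruct one of them.

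Suppose $x\to y$ is not oriented. By (1), $x-y$ and $N[y]\subseteq N[x]$. Hence no other node of $N[y]$ has the attribute of $x$, and the hypothesis shows that $x$ is not removable.

Delete all attributes removable in $\mathcal W$. This leaves a smaller prefix $\mathcal W'$, and $x$ lies in $\Gamma_{\mathcal W'}$.

*Claim 1: For each attribute $Z$ removable in $\mathcal W'$, some $Z$-node $z$ is adjacent to $y$ and has $N[z]\ne N[y]$.*

*Proof.* Take any $Z$-node $z$. Some triple of $\Gamma_{\mathcal W}$ obstructs it. This triple does not lie in $\Gamma_{\mathcal W'}$, so it contains a node $u$ removable in $\mathcal W$. It obstructs $z$ but not $u$, so one of the two is its middle and the other is an end. Thus $z$ is adjacent to $u$ and $N[z]\neq N[u]$. By (2), the same holds with a $Y$-node $y'$ in place of $u$. By symmetry we may take $y'=y$. □

Choose one such node for each $Z$. These form a nonempty set $C\subseteq N[y]$.

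*Claim 2: For every $z\in C$, the edge $z\to y$ is oriented.*

*Proof.* If not, then $z-y$ and $N[y]\subsetneq N[z]$, by (1) and Claim 1. Pick $w\in N[z]\setminus N[y]$.

If $w$ is removable in $\mathcal W$, then (2) gives a $Y$-node $y'$ with $N[y']=N[w]$. This node is adjacent to $z$, and it differs from $y$ because $w\notin N[y]$. That contradicts Lemma 2(b).

Otherwise $w$ lies in $\Gamma_{\mathcal W'}$. Since $C\subseteq N[y]\subseteq N[z]\setminus\{w\}$, the induction hypothesis for $\mathcal W'$ shows that $w\to z$ is oriented. Then KNC applies to $w\to z-y$, contradicting Lemma 2(a). □

By Claim 2, $x\notin C$. Since $C\subseteq N[x]$, the node $x$ is adjacent to every $z\in C$. Each of these edges is unoriented: Lemma 3 for $\mathcal W'$ excludes $z\to x$, and $x\to z$ would let CA apply to $x\to z\to y$.

If two nodes of $C$ are nonadjacent, then MR3 applies to $x-y$, a contradiction. So any $z\in C$ has $C\subseteq N[z]\setminus\{x\}$. The induction hypothesis for $\mathcal W'$ now shows that $x\to z$ is oriented, again a contradiction. ∎

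**Theorem 2** *Starting from correct adjacencies and oriented unshielded colliders, exhaustive application of RBO, KNC, CA, and MR3 with propagation yields the maximally oriented model.*

**Proof.** By Theorem 1, it remains to show that an unoriented dependency takes both directions among equivalent models. Let $x-y$ be an edge of $\Gamma$ that it supports, with attributes $X$ and $Y$.

Starting from $\mathcal A$, delete removable attributes other than $X$ and $Y$ for as long as possible. In the resulting prefix, at least one of $X,Y$ is removable and no other attribute is. If only one of them were removable, Lemma 4 would show that the edge is oriented. So both are removable, and Lemma 3 gives one equivalent model with $x\to y$ and another with $y\to x$. ∎

With one entity class and no relationships, $\Gamma$ is an arbitrary directed acyclic graph. Theorem 2 is then Theorem 3 of Meek (1995).

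## 5 THE RCD ALGORITHM

RCD takes a schema, a hop threshold $h$, a depth, and a conditional independence test.

**Phase I** lists all candidate dependencies of at most $h$ hops between distinct attributes. For each candidate $L.X\to[I_Y].Y$, it tries to separate the two variables using subsets of the other remaining neighbors of $[I_Y].Y$, in increasing size up to the depth. On success it records the set and discards the candidate and its reverse.

**Phase II** builds the unoriented AGGs of the surviving dependencies, out to $2h$ hops. It applies CD and RBO, searching among the neighbors of the two ends of a triple whenever no separating set is on record. It then applies KNC, CA, and MR3 until nothing changes. All orientations propagate.

As in the original theorem, the model is causally sufficient and the skeleton is given in advance. A *perfect* test reports independence exactly when $d$-separation holds in $\mathcal M$. This may mean $d$-separation in the AGG. It may also mean *relational* $d$-separation: for every finite skeleton and base item, the instances of the conditioning variables $d$-separate the remaining instances of the two tested variables. Either meaning suffices.

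**Lemma 5** *Perfect tests satisfy (T1) and (T2).*

**Proof.** In an AGG, (T1) holds because the parents of a node separate it from its other non-descendants. For (T2), an edge is always a $d$-connecting path. So is a collider whose middle is in the conditioning set, and so is a non-collider whose middle is not.

For relational $d$-separation, the argument for (T1) applies to $b.X$ in each ground graph, where $b$ is the base item. For (T2), lift the edge or triple to $\Gamma$ through some $\pi_b$, using Lemma 1. Take a finite subtree of $T$ that contains $b$, the items involved, and all participants in its relationship items. Its ground graph is an induced subgraph of $\Gamma$. Each node $v$ of this graph is an instance of exactly one variable from $b$, namely $\pi_b(v)$. The lifted path is therefore $d$-connecting in the same three cases. ∎

**Theorem 3** *Suppose that the tests are perfect, that every dependency of $\mathcal M$ has at most $h$ hops, and that the depth is at least the largest number of dependencies with a common effect. Then RCD returns the maximally oriented model for $\mathcal M$.*

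**Proof.** By (T2), Phase I never discards a true dependency or its reverse, so the true parents of every $[I_Y].Y$ remain available for conditioning. Any other candidate is listed in both directions. In one of them the effect comes later in the causal order, and (T1) provides a separating set within the depth. Phase I therefore finds the correct adjacencies.

By (T2), CD orients only true colliders. To see that it orients all of them, lift an unshielded collider of an AGG to $\Gamma$ by Lemma 1(c). Project it from the end whose attribute is later in the causal order, or from either end if the attributes coincide. By Lemma 1, the image is an unshielded collider within $2h$ hops, and (T1) applies to its ends. So RCD finds a separating set, which omits the middle by (T2). CD orients this collider, and propagation orients the original one.

Likewise, (T1) guarantees a separating set for every configuration of RBO. One pass exhausts that rule, since orienting edges creates no new configurations for it. The final loop exhausts the remaining rules, and Theorem 2 applies. ∎

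## 6 SCOPE OF THE THEOREM

Skeletons with cycles can reveal directions that equivalence of AGGs leaves open. This phenomenon is due to Lee and Honavar (2015, 2016a), and the following is a small example of their kind.

Let $R$ and $R'$ be one-to-one relationships between entity classes $A$ and $B$. Take the dependencies
$$[B,R,A].X\to[B].Y,\qquad [B,R',A].Z\to[B].Y,\qquad [A,R,B,R',A].Z\to[A].X .$$
Here $\Gamma$ is a disjoint union of triangles. By Lemma 1(c), no AGG has an unshielded triple, so RCD orients nothing.

In an arbitrary skeleton, $a.X$ and $a.Z$ are connected only if $a$ is joined to the same item $b$ by both relationships. Bridge burning then suppresses the third edge, and their component is $a.X\to b.Y\leftarrow a.Z$. Thus the empty set relationally $d$-separates $[A].X$ and $[A].Z$. Reversing either or both of the first two dependencies destroys this separation.

So RCD is not complete if equivalence is defined over all skeletons. Theorem 3 gives completeness in the sense of Definition 1, which is the sense addressed by the original proof.

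## 7 RELATED WORK

The algorithm, its rules, and the statements of Theorems 1–3 are due to Maier et al. (2013a). The soundness argument and the treatment of Phase I follow them, Meek (1995), and Spirtes et al. (2000). Other descriptions of the compelled edges of a Bayesian network use covered edge reversals (Chickering, 1995) or chain graphs with chordal components (Andersson et al., 1997). The contribution here is Lemma 4, which I have not found in the literature, together with the reduction to the single symmetric graph $\Gamma$.

Deleting possible sinks is an established technique. Dor and Tarsi (1992) use it to extend partially directed graphs, and Lemma 3 adapts their idea. Mokhtarian et al. (2024) use the word "removable" for a related notion in recursive structure learning. Burkovskaya and Starkov (2026), studying causal persuasion, delete sinks to reach a case with a unique sink whose edges are all compelled, much as in the proof of Theorem 2. Lemma 4 supplies the further fact that the orientation rules find such edges. For a Bayesian network without unshielded colliders, it amounts to Dirac's (1961) theorem that a chordal graph is complete or has two nonadjacent simplicial vertices.

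On the relational side, Maier et al. (2013b) construct skeletons that witness individual AGG edges, and $T$ can be viewed as one skeleton that witnesses them all. Property (T2) is the adjacency and orientation faithfulness discussed by Lee and Honavar (2015, 2016a). The latter paper also reduces orientation to a small set of representative triples. Lee and Honavar (2016b) give a different algorithm that is complete under path semantics, an alternative to bridge burning.

## 8 CONCLUSIONS

The completeness of RCD follows from one induction on removable attributes. A dependency that the rules leave unoriented has two attributes that become removable together, so they can be deleted in either order, and the two orders give the two directions. Beyond the argument for Bayesian networks, the induction needs only the symmetry of $\Gamma$ and one extra case, in which a node has two neighbors with the same attribute. That case is where relational bivariate orientation is used.

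## References

Andersson, S. A., Madigan, D., and Perlman, M. D. (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics* 25.

Burkovskaya, A. and Starkov, E. (2026). Causal persuasion. arXiv:2604.20664.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*.

Dirac, G. A. (1961). On rigid circuit graphs. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg* 25.

Dor, D. and Tarsi, M. (1992). A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA.

Lee, S. and Honavar, V. (2015). Lifted representation of relational causal models revisited: Implications for reasoning and structure learning. arXiv:1508.02103.

Lee, S. and Honavar, V. (2016a). On learning causal models from relational data. *AAAI*.

Lee, S. and Honavar, V. (2016b). A characterization of Markov equivalence classes of relational causal models under path semantics. *UAI*.

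Maier, M., Marazopoulou, K., Arbour, D., and Jensen, D. (2013a). A sound and complete algorithm for learning causal models from relational data. *UAI*. arXiv:1309.6843.

Maier, M., Marazopoulou, K., and Jensen, D. (2013b). Reasoning about independence in probabilistic models of relational data. arXiv:1302.4381.

Meek, C. (1995). Causal inference and causal explanation with background knowledge. *UAI*. arXiv:1302.4972.

Mokhtarian, E., Elahi, S., Akbari, S., and Kiyavash, N. (2024). Recursive causal discovery. arXiv:2403.09300.

Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd ed. MIT Press.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.
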